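\documentclass[11pt]{article}
\usepackage{bm}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\bs}{{\bm s}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\Zivny}{\v{Z}ivn\'y}

\title{The Price of Skew in Bisubmodular Function Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that any amount of skew makes bisubmodular function maximization strictly harder. For nonnegative $\alpha$-bisubmodular functions, exponentially many queries are needed to beat an explicit ratio $\sigma(\alpha)$, which is below $1/2$ for every $\alpha<1$ and equals $0.4776\ldots$ at $\alpha=0$. We also present a polynomial-time $0.439$-approximation algorithm for all $\alpha\in[0,1]$. This improves the ratio $8/25$ of Iwata, Tanigawa, and Yoshida~\cite{ity}, and the new algorithm has a better guarantee than theirs at every $\alpha<1$.

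For two classes we determine the best ratio exactly. It is $\sigma(\alpha)$ for nonnegative functions with two complementary maximizers, and it is $2\sqrt{\alpha}/(1+\sqrt{\alpha})^2$, the ratio of the randomized greedy algorithm, for normalized functions that may take negative values.
\end{abstract}

\section{Introduction}

A function $g$ on the subsets of a finite set $V$ is \emph{submodular} if $g(X)+g(Y)\geq g(X\cup Y)+g(X\cap Y)$ for all $X,Y\subseteq V$. In the value oracle model, the best ratio for maximizing a nonnegative submodular function is $1/2$. The algorithm is due to Buchbinder, Feldman, Naor, and Schwartz~\cite{bfns}, and the matching hardness to Feige, Mirrokni, and Vondr\'ak~\cite{fmv}. The same ratio is optimal for bisubmodular functions~\cite{ity,wz} and for continuous submodular functions over a box~\cite{nrw}.

This paper concerns the skew version of bisubmodularity. Let $3^V$ be the set of pairs of disjoint subsets of $V$. We view $\bx=(X_1,X_2)\in 3^V$ as giving label $i$ to the elements of $X_i$ and leaving the others unlabeled. For $\bx=(X_1,X_2)$ and $\by=(Y_1,Y_2)$, put $Z_i=X_i\cup Y_i$ and
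\[
\bx\sqcap\by=(X_1\cap Y_1,X_2\cap Y_2),\qquad
\bx\sqcup\by=(Z_1\setminus Z_2,Z_2\setminus Z_1),\qquad
\bx\,\dot\sqcup\,\by=(Z_1,Z_2\setminus Z_1).
\]
Given $\alpha\in[0,1]$, we say that $f:3^V\to\bbR$ is \emph{$\alpha$-bisubmodular} if
\[
f(\bx)+f(\by)\geq f(\bx\sqcap\by)+\alpha f(\bx\sqcup\by)+(1-\alpha)f(\bx\,\dot\sqcup\,\by)\qquad(\bx,\by\in 3^V).
\]
The case $\alpha=1$ is bisubmodularity. Huber, Krokhin, and Powell~\cite{hkp} introduced these \emph{skew-bisubmodular} functions in their classification of finite-valued constraint satisfaction problems on three values. Skew is no obstacle to minimization, which remains solvable in polynomial time~\cite{hk,ft}.

We work with a description in terms of marginal gains. Write $\bx\preceq\by$ if $X_i\subseteq Y_i$ for $i=1,2$. If $e$ is unlabeled in $\bx$, let $\Delta_{e,i}f(\bx)$ be the change in $f$ when $e$ receives label $i$.

\begin{theorem}[Huber, Krokhin, and Powell~\cite{hkp}]\label{thm:char}
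A function $f:3^V\to\bbR$ is $\alpha$-bisubmodular if and only if
\begin{align}
\Delta_{e,i}f(\bx)&\geq\Delta_{e,i}f(\by) &&(\bx\preceq\by,\ e\text{ unlabeled in }\by,\ i=1,2),\label{eq:orthant}\\
\alpha\Delta_{e,1}f(\bx)+\Delta_{e,2}f(\bx)&\geq0 &&(e\text{ unlabeled in }\bx).\label{eq:skew}
\end{align}
\end{theorem}

The theorem is stated in~\cite{hkp} for $\alpha>0$, and it extends to $\alpha=0$. Necessity is immediate from the definition. For sufficiency, note that $f(\bx)+\delta|X_2|$ with $\delta>0$ satisfies the conditions for all small positive $\alpha$, and take limits. Thus $0$-bisubmodular functions are those with diminishing returns that are monotone in the second label.

Maximization was studied by Iwata, Tanigawa, and Yoshida~\cite{ity}. They analyzed a randomized greedy algorithm, of ratio
\[
\gamma(\alpha)=\frac{2\sqrt{\alpha}}{(1+\sqrt{\alpha})^2},
\]
and a second algorithm, of ratio $1/(3+2\alpha)$. The better of the two always achieves $8/25$. For the $k$-submodular problems of that paper, the best ratio is now known to be $k/(2k-1)$, in the monotone case by Chen~\cite{chen} and in the non-monotone case with $k\geq5$ by Chen and Aggarwal~\cite{chen,aggarwal}. These results concern the unweighted form of~\eqref{eq:skew}. In the skew case we know of no later improvement, and of no hardness beyond the bound $1/2$ inherited from submodular functions through $f(X_1,X_2)=g(X_1)+\alpha g(V\setminus X_2)$.

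From the decay of $\gamma(\alpha)$, the authors of~\cite{ity} concluded that the double greedy method depends on a symmetry between the labels. We ask whether \emph{every} algorithm depends on it: can the ratio $1/2$ survive some amount of skew? We show that it cannot. Let $p_\alpha$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:p}
p\,\frac{1-p^{\alpha}}{\alpha}=(1-p)^2,
\end{equation}
where the fraction means $\ln(1/p)$ for $\alpha=0$, and let
\[
\sigma(\alpha)=2p_\alpha(1-p_\alpha).
\]
For every $\varepsilon>0$, a $(\sigma(\alpha)+\varepsilon)$-approximation for nonnegative $\alpha$-bisubmodular functions needs exponentially many queries (Theorem~\ref{thm:hard}). It follows that the best ratio is $1/2-\Theta((1-\alpha)^2)$ throughout $0\leq\alpha\leq1$. In particular it is $1/2$ only for bisubmodular functions.

The loss is nevertheless much smaller than the earlier algorithms suggest. We give an algorithm that makes $O(|V|^2)$ queries, achieves $40/91>0.439$ for every $\alpha$, and improves on both algorithms of~\cite{ity} for every $\alpha<1$ (Theorem~\ref{thm:ratio}). Table~\ref{tab} compares the bounds.

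\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\alpha$ & $0$ & $1/16$ & $1/4$ & $1/2$ & $1$\\ \hline
Algorithms of~\cite{ity} & $0.3333$ & $0.3200$ & $0.4444$ & $0.4852$ & $1/2$\\
Theorem~\ref{thm:ratio} & $0.4397$ & $0.4449$ & $0.4639$ & $0.4859$ & $1/2$\\
Hardness $\sigma(\alpha)$ & $0.4777$ & $0.4814$ & $0.4897$ & $0.4961$ & $1/2$
\end{tabular}
\caption{Ratios for nonnegative functions, rounded down for algorithms and up for hardness. The entries for Theorem~\ref{thm:ratio} use $\lambda=0.9,\ 0.9,\ 0.97,\ 0.9975,\ 1$, respectively.}\label{tab}
\end{table}

We do not close the remaining gap for general nonnegative functions. However, each of the curves $\gamma$ and $\sigma$ is the exact answer for a natural class. Call $f$ \emph{normalized} if $f({\bf 0})=0$, where ${\bf 0}=(\emptyset,\emptyset)$. For normalized functions that may take negative values, the ratio $\gamma(\alpha)$ is optimal for every $\alpha>0$ (Theorem~\ref{thm:normalized}). So an algorithm can beat the greedy ratio only by using nonnegativity away from ${\bf 0}$. For nonnegative functions that are maximized both by a partition $(S,T)$ and by $(T,S)$, the ratio $\sigma(\alpha)$ is optimal, and a random partition with bias $p_\alpha$ attains it (Theorem~\ref{thm:random}). This parallels the theorem of~\cite{fmv} on random sets and symmetric submodular functions.

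Our algorithm keeps a lower and an upper solution, as in~\cite{bfns}, and its analysis follows a hybrid of the current and the optimal solution, as in~\cite{bfns,ity,wz}. The main new idea is to thin out the second part of the hybrid at random. The damage caused by a wrong label~$1$ can then be bounded even when $\alpha=0$, although only in total over all elements. To use such a bound, the algorithm chooses the element as well as the label at random. The hardness proofs use the hidden partition of~\cite{fmv} and the smoothing of Vondr\'ak~\cite{vondrak}. As in Oveis Gharan and Vondr\'ak~\cite{ov}, the hard instance adds to a cut function a second function that pulls the symmetric optimum off center. Here that second function is the extremal case of the inequality behind our algorithm.

Section~\ref{sec:alg} describes and analyzes the algorithm. Section~\ref{sec:hard} contains the two hardness results, and Section~\ref{sec:random} treats random partitions.

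\section{An approximation algorithm for nonnegative functions}\label{sec:alg}

Throughout the paper $\alpha$ is known to the algorithm, and $\beta=1+\alpha$. We write $\bx-e$ for $\bx$ with the label of $e$, if any, removed. By~\eqref{eq:skew}, an unlabeled element always has a label with nonnegative marginal gain. Hence some partition of $V$ maximizes $f$.

\subsection{Framework}

Let $\triangle=\{(x,y)\in\bbR_+^2\mid x+y\leq1\}$. We use coordinates $(x_1,y_1,x_2,y_2)$ on $\triangle^2$, and variables as subscripts denote partial derivatives. A twice continuously differentiable function $\phi$ on $\triangle$ is \emph{admissible} if all its second partial derivatives, pure and mixed, are nonpositive and $\alpha\phi_x+\phi_y\geq0$. Likewise, $F$ on $\triangle^2$ is admissible if all its second partial derivatives are nonpositive and $\alpha F_{x_j}+F_{y_j}\geq0$ for $j=1,2$. An admissible function is concave in each coordinate, and its gradient is coordinatewise nonincreasing.

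Given a partition $(S,T)$ of $V$ and a point of $\triangle^2$, form a random $\bz\in3^V$ as follows. Independently, each element of $S$ gets label $1$ with probability $x_1$ and label $2$ with probability $y_1$, and otherwise stays unlabeled. The elements of $T$ use $x_2$ and $y_2$. We call $F(x_1,y_1,x_2,y_2)=\bbE[f(\bz)]$ the \emph{extension of $f$ along $(S,T)$}. It is a restriction of the multilinear extension of~\cite{hwz}.

\begin{lemma}\label{lem:ext}
The extension of an $\alpha$-bisubmodular function along any partition is admissible.
\end{lemma}
\begin{proof}
The expectation is affine in the label probabilities of each single element. Hence
\[
F_{x_1}=\sum_{e\in S}\bbE[\Delta_{e,1}f(\bz-e)],\qquad F_{y_1}=\sum_{e\in S}\bbE[\Delta_{e,2}f(\bz-e)],
\]
and similarly for $T$. So~\eqref{eq:skew} gives the condition on first derivatives. Each second derivative is a sum, over pairs of distinct elements, of expected second differences of $f$. These are nonpositive by~\eqref{eq:orthant}.
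\end{proof}

The following function appears in every section. For $0\leq y<1$, let
\[
\psi(y)=\int_0^y(1-t)^{\alpha-1}\,dt,
\]
and put $\psi(1)=1/\alpha$ if $\alpha>0$. We have
\begin{equation}\label{eq:psi}
\alpha\psi(y)=1-(1-y)^\alpha,\qquad y\leq\psi(y)\leq\ln\frac1{1-y}\leq\frac{y}{1-y}.
\end{equation}

The next lemma bounds the harm done by label $1$ at a point where label $2$ is already used with probability $\lambda$.

\begin{lemma}\label{lem:key}
Let $\phi$ be admissible on $\triangle$. If $0\leq\lambda<1$, or if $\lambda=1$ and $\alpha>0$, then
\[
-\phi_x(0,\lambda)\leq-(1-\lambda)^\alpha\,\phi_x(1,0)+\psi(\lambda)\,\phi_y(0,0).
\]
\end{lemma}
\begin{proof}
By continuity we may assume $\lambda<1$. Let $\mu(t)=(\phi(0,t)-\phi(1-t,t))/(1-t)$ for $0\leq t<1$. Concavity in $x$ gives
\begin{equation}\label{eq:chord}
-\phi_x(0,t)\leq\mu(t)\leq-\phi_x(1-t,t).
\end{equation}
Differentiating $(1-t)\mu(t)$ and using admissibility and~\eqref{eq:chord}, we get
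\[
(1-t)\mu'(t)-\mu(t)=\phi_y(0,t)+(\phi_x-\phi_y)(1-t,t)\leq\phi_y(0,0)+\beta\phi_x(1-t,t)\leq\phi_y(0,0)-\beta\mu(t).
\]
Thus the derivative of $(1-t)^{-\alpha}\mu(t)$ is at most $(1-t)^{-\alpha-1}\phi_y(0,0)$. Integration over $[0,\lambda]$ yields
\[
\mu(\lambda)\leq(1-\lambda)^\alpha\mu(0)+\psi(\lambda)\phi_y(0,0).
\]
Now apply~\eqref{eq:chord} at $t=\lambda$ and at $t=0$.
\end{proof}

\subsection{A $0.439$-approximation algorithm}

Algorithm~\ref{alg} has a parameter $\lambda\in[9/10,1]$, with $\lambda<1$ if $\alpha=0$. Put
\[
\kappa=(1-\lambda)^\alpha,\qquad m=\lambda+\psi(\lambda),\qquad
\theta_1=\frac{\sqrt{\beta m}}{2},\qquad\theta_2=\frac{\kappa}{2\sqrt{\beta m}}.
\]
For $\bs=(X_1,X_2)$, let $\bar\bs=(V\setminus X_2,X_2)$ be the partition that gives label $1$ to all unlabeled elements. The algorithm runs for $|V|$ iterations, with $O(|V|)$ queries in each.

\begin{algorithm}[ht]
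\caption{}\label{alg}
\begin{algorithmic}
\REQUIRE{An $\alpha$-bisubmodular function $f:3^V\to\bbR$ and a parameter $\lambda$.}
\ENSURE{A partition $\bs$ of $V$.}
\STATE{$\bs\leftarrow{\bf 0}$.}
\WHILE{the set $R$ of elements unlabeled in $\bs$ is nonempty}
  \FOR{each $e\in R$}
    \STATE{$a_e\leftarrow\Delta_{e,1}f(\bs)$, \quad $b_e\leftarrow\Delta_{e,2}f(\bs)$, \quad $d_e\leftarrow-\Delta_{e,1}f(\bar\bs-e)$, \quad $\ell_e\leftarrow\kappa d_e+mb_e$.}
  \ENDFOR
  \IF{$a_e\leq0$ for some $e\in R$}
    \STATE{Give label $2$ to one such element in $\bs$.}
  \ELSE
    \STATE{For each $e\in R$, give $(e,1)$ the weight $1$ and $(e,2)$ the weight $w_e=\max\{\ell_e,0\}/(\beta a_e)$.}
    \STATE{Draw one pair $(e,i)$ with probability proportional to its weight, and give $e$ label $i$ in $\bs$.}
  \ENDIF
\ENDWHILE
\RETURN{$\bs$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f:3^V\to\bbR$ be $\alpha$-bisubmodular and let $(S,T)$ be any partition of $V$. The output $\bs$ of Algorithm~\ref{alg} satisfies
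\[
(1+\theta_1+\theta_2)\,\bbE[f(\bs)]\geq\lambda f(S,T)+(1-\lambda)f(S,\emptyset)+\theta_1f({\bf 0})+\theta_2f(V,\emptyset).
\]
\end{theorem}
\begin{proof}
Let $\bs$ be the current solution and $R$ its set of unlabeled elements. Extend $\bs$ to a random $\bz$ by giving label $1$ to all of $S\cap R$, and label $2$ to each element of $T\cap R$ independently with probability $\lambda$. The rest of $T\cap R$ stays unlabeled. Define
\[
\Phi(\bs)=\bbE[f(\bz)]+\theta_1f(\bs)+\theta_2f(\bar\bs).
\]
At termination $\Phi(\bs)=(1+\theta_1+\theta_2)f(\bs)$. At the start $\Phi({\bf 0})$ is at least the right-hand side in the theorem, because the extension along $(S,T)$ is concave in $y_2$. It therefore suffices to show that no iteration decreases $\Phi$ in expectation.

For $e\in R$, put $h_{e,i}=\bbE[\Delta_{e,i}f(\bz-e)]$. Since $\bs\preceq\bz-e$ and $\bs\preceq\bar\bs-e$, conditions~\eqref{eq:orthant} and~\eqref{eq:skew} give
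\begin{equation}\label{eq:facts}
h_{e,1}\leq a_e,\qquad-\alpha a_e\leq-\alpha h_{e,1}\leq h_{e,2}\leq b_e,\qquad d_e\geq-a_e,\qquad b_e\geq\alpha d_e.
\end{equation}
Giving label $1$ to $e$ leaves $\bar\bs$ unchanged. Giving it label $2$ changes $f(\bar\bs)$ by $\Delta_{e,2}f(\bar\bs-e)+d_e\geq\beta d_e$. With $\nu=\frac12\sqrt{\beta/m}$ we have $\theta_1b_e+\theta_2\beta d_e=\nu\ell_e$. Also $h_{e,2}-h_{e,1}\geq-\beta a_e$ by~\eqref{eq:facts}. Hence labeling $e$ increases $\Phi$ by at least the following amounts:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
 & \text{label }1 & \text{label }2\\ \hline
e\in S & \theta_1a_e & \nu\ell_e-\beta a_e\\
e\in T & \quad\theta_1a_e+h_{e,1}-\lambda h_{e,2}\quad & \nu\ell_e+(1-\lambda)h_{e,2}
\end{array}
\end{equation}

If $a_e\leq0$, then $d_e$, $b_e$, and $h_{e,2}$ are nonnegative by~\eqref{eq:facts}. Both entries in the last column are then nonnegative, as required. From now on assume that $a_e>0$ for all $e\in R$.

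\begin{claim}\label{claim:sum}
$-\sum_{e\in T\cap R}h_{e,1}\leq\sum_{e\in T\cap R}(\kappa d_e+\psi(\lambda)b_e)$.
\end{claim}
\begin{proof}
Fixing the labels of $\bs$ turns $f$ into an $\alpha$-bisubmodular function on $3^R$. Let $F$ be its extension along $(S\cap R,T\cap R)$, and let $\phi(x,y)=F(1,0,x,y)$. Then $\phi$ is admissible by Lemma~\ref{lem:ext}. With all sums taken over $T\cap R$,
\[
\phi_x(0,\lambda)=\sum_e h_{e,1},\qquad-\phi_x(1,0)=\sum_e d_e,\qquad\phi_y(0,0)\leq\sum_e b_e.
\]
The claim follows from Lemma~\ref{lem:key}.
\end{proof}

Multiply the entries of~\eqref{eq:table} by their weights and add them up. Claim~\ref{claim:sum} applies to the sum because all pairs $(e,1)$ have the same weight. Put
\[
g_e=\theta_1a_e+w_e\nu\ell_e=a_e(\theta_1+\nu\beta w_e^2).
\]
Then the expected change of $\Phi$, multiplied by the total weight, is at least
\begin{equation}\label{eq:drift}
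\sum_{e\in S\cap R}(g_e-\beta w_ea_e)+\sum_{e\in T\cap R}\Bigl(g_e-\ell_e+\lambda b_e-\bigl(\lambda-(1-\lambda)w_e\bigr)h_{e,2}\Bigr).
\end{equation}
We show that every summand is nonnegative. Since $4\theta_1\nu=\beta$, the AM-GM inequality gives
\[
g_e\geq\beta w_ea_e=\max\{\ell_e,0\},
\]
which settles the first sum. Let $e\in T\cap R$. If $w_e=0$, the summand is nonnegative because $h_{e,2}\leq b_e$. So assume $w_e>0$, that is, $\ell_e>0$. Then $b_e\geq0$, since $b_e<0$ would force $d_e<0$ by~\eqref{eq:facts}, and hence $\ell_e<0$.

If $(1-\lambda)w_e\leq\lambda$, then $(\lambda-(1-\lambda)w_e)h_{e,2}\leq\lambda b_e$, and the summand is at least $g_e-\ell_e\geq0$.

Otherwise $\lambda<1$ and $w_e>\lambda/(1-\lambda)$. By $h_{e,2}\geq-\alpha a_e$, the summand is at least
\[
g_e-\ell_e-(1-\lambda)w_e\alpha a_e\geq\beta w_ea_e\bigl(\nu w_e-1-(1-\lambda)\bigr).
\]
From~\eqref{eq:psi} we have $m\leq1/(1-\lambda)$. Therefore
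\[
\nu w_e\geq\frac{\lambda}{2\sqrt{1-\lambda}}\geq\frac{9\sqrt{10}}{20}>\frac{11}{10}\geq1+(1-\lambda).
\]
So~\eqref{eq:drift} is nonnegative.
\end{proof}

For $\lambda=1$ and $\alpha>0$ we have $\theta_2=0$ and $1/(1+\theta_1)=\gamma(\alpha)$. Theorem~\ref{thm:alg} then recovers the greedy ratio of~\cite{ity}, which needs only $f({\bf 0})\geq0$. Taking $\lambda<1$ brings in the term $f(V,\emptyset)$, and this is where nonnegativity helps.

\begin{theorem}\label{thm:ratio}
For nonnegative $\alpha$-bisubmodular functions, the better of $(\emptyset,V)$ and the output of Algorithm~\ref{alg} achieves in expectation the approximation ratio
\[
\rho(\alpha,\lambda)=\frac{\lambda+(1-\lambda)/\beta}{1+\theta_1+\theta_2+(1-\lambda)/\beta}.
\]
For every $\alpha\in[0,1]$ one can choose $\lambda$ so that $\rho(\alpha,\lambda)\geq40/91$ and, if $\alpha<1$, also $\rho(\alpha,\lambda)>\gamma(\alpha)$.
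\end{theorem}
\begin{proof}
Let $(S,T)$ be an optimal partition. We use an inequality from~\cite{ity}. The definition of $\alpha$-bisubmodularity and $f({\bf 0})\geq0$ give
\[
f(S,\emptyset)+f(\emptyset,V)\geq\alpha f(\emptyset,T)+(1-\alpha)f(S,T),\qquad f(S,\emptyset)+f(\emptyset,T)\geq f(S,T).
\]
Hence $\beta f(S,\emptyset)+f(\emptyset,V)\geq f(S,T)$. Together with Theorem~\ref{thm:alg}, this shows
\[
(1+\theta_1+\theta_2)\,\bbE[f(\bs)]+\frac{1-\lambda}{\beta}f(\emptyset,V)\geq\Bigl(\lambda+\frac{1-\lambda}{\beta}\Bigr)f(S,T),
\]
which proves the formula for the ratio.

If $\alpha\geq1/4$, then $\rho(\alpha,1)=\gamma(\alpha)\geq4/9>40/91$. Let $\alpha\leq1/4$ and take $\lambda=9/10$. The function $\kappa=10^{-\alpha}$ is convex in $\alpha$ and $10^{-1/4}<9/16$, so $\kappa\leq1-1.75\alpha$. With $L=\ln10$, Taylor's formula gives $\psi(\lambda)\leq L-\alpha L^2/2+\alpha^2L^3/6$. Therefore
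\[
\beta m\leq(1+\alpha)(3.203-2.65\alpha+2.04\alpha^2)\leq3.203+0.56\alpha.
\]
The function $(M+\kappa)/(2\sqrt M)$ increases for $M\geq1$, and $\beta m\geq1$. Hence
\[
\theta_1+\theta_2=\frac{\beta m+\kappa}{2\sqrt{\beta m}}\leq\frac{4.203-1.19\alpha}{2\sqrt{3.203}}\leq1.175-0.33\alpha,
\]
and so
\[
\rho(\alpha,9/10)\geq\frac{1-0.1\alpha}{2.275-0.33\alpha}\geq\frac1{2.275}=\frac{40}{91}.
\]

Finally, fix $0<\alpha<1$ and let $\lambda$ tend to $1$. Then $\kappa\to0$ and $1-\lambda=\kappa^{1/\alpha}=o(\kappa)$. By~\eqref{eq:psi} we have $\beta m=\beta^2/\alpha-\beta\kappa/\alpha+o(\kappa)$, and thus
\[
\frac1{\rho(\alpha,\lambda)}=1+\frac{\beta}{2\sqrt\alpha}-\frac{\kappa}{4\sqrt\alpha}+\frac{\kappa\sqrt\alpha}{2\beta}+o(\kappa)=\frac1{\gamma(\alpha)}-\frac{1-\alpha}{4\beta\sqrt\alpha}\,\kappa+o(\kappa).
\]
So $\rho(\alpha,\lambda)>\gamma(\alpha)$ for $\lambda$ close to $1$. The better of the two choices of $\lambda$ meets both requirements. For $\alpha=0$ the second requirement is trivial.
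\end{proof}

\section{Inapproximability}\label{sec:hard}

We write a point of $\triangle^2$ as $(u,v)$ with $u,v\in\triangle$, and call $F$ \emph{symmetric} if $F(u,v)=F(v,u)$. We first check that the symmetry gap method of~\cite{fmv,vondrak} can be made to respect~\eqref{eq:skew}. We then apply it to two functions.

\subsection{Hiding a partition}

Let $\|\cdot\|$ be the Euclidean norm, and let $z=x_1+y_1+x_2+y_2\in[0,2]$.

\begin{lemma}\label{lem:smooth}
Let $F$ be symmetric and admissible. For every $\eta>0$ there are $\delta>0$ and an admissible function $\hat F$ such that
\begin{itemize}
\item[(a)] $F\leq\hat F\leq F+\eta$, and $\hat F=F$ at the origin;
\item[(b)] $\hat F(u,v)=\hat F(\frac{u+v}2,\frac{u+v}2)$ whenever $\|u-v\|\leq\delta$;
\item[(c)] $\hat F-F$ depends only on $z$ in the region $\|u-v\|\geq\eta$;
\item[(d)] $\alpha\hat F_{x_j}+\hat F_{y_j}\geq\delta$ for $j=1,2$.
\end{itemize}
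\end{lemma}
\begin{proof}
The function $\bar F(u,v)=F(\frac{u+v}2,\frac{u+v}2)$ is admissible. By symmetry, $E=F-\bar F$ and its gradient vanish where $u=v$. Writing $t=\|u-v\|$, we therefore have $E=O(t^2)$ and $\nabla E=O(t)$.

Fix a smooth $\chi_0:\bbR\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $0<\xi<1$, put $\chi=\chi_0(\xi\ln t)$, with $\chi=0$ at $t=0$. Then $\chi=0$ for $t\leq e^{-2/\xi}$ and $\chi=1$ for $t\geq e^{-1/\xi}$. The first and second partial derivatives of $\chi$ are $O(\xi/t)$ and $O(\xi/t^2)$, respectively.

Let $F^*=\bar F+\chi E$. By the product rule there is a constant $K>0$, independent of $\xi$, such that
\[
|\partial F^*-(1-\chi)\partial\bar F-\chi\,\partial F|\leq K\xi
\]
for every partial derivative $\partial$ of order one or two. Since $t\leq z$ and $e^{-1/\xi}\leq\xi$, we may also assume $|F^*-F|=(1-\chi)|E|\leq K\xi z$. Define
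\[
\hat F=F^*+K\xi(6z-z^2).
\]
The added term has first partial derivatives at least $2K\xi$ and second partial derivatives equal to $-2K\xi$. Hence $\hat F$ is admissible, with $\alpha\hat F_{x_j}+\hat F_{y_j}\geq K\xi$. Moreover $0\leq\hat F-F\leq7K\xi z$. So (a)--(d) hold when $\xi$ is small enough and $\delta=\min\{e^{-2/\xi},K\xi\}$.
\end{proof}

Let $|V|=2n$. For a partition $(S,T)$ with $|S|=|T|=n$, define
\begin{equation}\label{eq:instance}
f_{S,T}(X_1,X_2)=\hat F\Bigl(\frac{|X_1\cap S|}n,\frac{|X_2\cap S|}n,\frac{|X_1\cap T|}n,\frac{|X_2\cap T|}n\Bigr).
\end{equation}
By (a), this function is nonnegative if $F$ is nonnegative, and it is normalized if $F$ vanishes at the origin.

\begin{lemma}\label{lem:hide}
Let $F$ be symmetric and admissible, with $W=F(1,0,0,1)>0$ and $U=\max_uF(u,u)\geq0$. Let $\varepsilon>0$ and $0<\eta\leq\varepsilon W/2$. For large $n$ the functions $f_{S,T}$ are $\alpha$-bisubmodular, and a randomized algorithm that achieves the ratio $U/W+\varepsilon$ on all of them needs $e^{\Omega(n)}$ queries.
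\end{lemma}
\begin{proof}
Each marginal gain of $f_{S,T}$ is the integral of a partial derivative of $\hat F$ over a segment of length $1/n$ in $\triangle^2$. The gradient of $\hat F$ is nonincreasing, so~\eqref{eq:orthant} holds. By (d), the left-hand side of~\eqref{eq:skew} is at least $\delta/n-O(1/n^2)$, which is positive for large $n$. Hence $f_{S,T}$ is $\alpha$-bisubmodular by Theorem~\ref{thm:char}. Its maximum is at least $f_{S,T}(S,T)\geq W$.

Choose $(S,T)$ uniformly at random. Call $\bx=(X_1,X_2)$ \emph{balanced} if the argument $(u,v)$ of $\hat F$ in~\eqref{eq:instance} satisfies $\|u-v\|\leq\delta$. If $\bx$ is not balanced, then $|X_i\cap S|$ differs from its mean $|X_i|/2$ by more than $\delta n/4$ for some $i$. For fixed $\bx$, this has probability at most $4e^{-\delta^2n/8}$ by Hoeffding's inequality for sampling without replacement~\cite{hoeffding}. On a balanced $\bx$, property (b) shows that $f_{S,T}$ agrees with
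\[
f_0(\bx)=\hat F(\bar u,\bar u),\qquad\text{where }\bar u=\Bigl(\frac{|X_1|}{2n},\frac{|X_2|}{2n}\Bigr).
\]
The function $f_0$ does not depend on $(S,T)$, and $f_0\leq U+\eta$.

Consider an algorithm that makes at most $Q$ queries. Fix its random bits and run it on $f_0$ for at most $Q$ queries. The queries and the output of this run do not depend on $(S,T)$. If all of them are balanced, the run on $f_{S,T}$ is identical. Thus the expected value of the output, averaged over $(S,T)$, is at most
\[
U+\eta+4(Q+1)e^{-\delta^2n/8}\max\hat F.
\]
The ratio $U/W+\varepsilon$ requires this to be at least $U+\varepsilon W$, and hence $Q=e^{\Omega(n)}$.
\end{proof}

\subsection{Normalized functions}

\begin{theorem}\label{thm:normalized}
Let $0<\alpha\leq1$. Normalized $\alpha$-bisubmodular functions $f:3^V\to\bbR$ admit a polynomial-time $\gamma(\alpha)$-approximation. For every $\varepsilon>0$, the ratio $\gamma(\alpha)+\varepsilon$ needs exponentially many queries.
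\end{theorem}
\begin{proof}
The first statement is Theorem~\ref{thm:alg} with $\lambda=1$; it also follows from the analysis in~\cite{ity}. For the second, let $r=\sqrt\alpha$ and
\[
F=x_1+x_2-\frac{1+r}{r}\,x_1x_2+r\bigl(y_1+y_2-(1+r)y_1y_2\bigr).
\]
This function is symmetric and vanishes at the origin. It is admissible, since its second derivatives are nonpositive and
\[
\alpha F_{x_1}+F_{y_1}=r(1+r)(1-x_2-y_2)\geq0.
\]
We have $W=1+r$. The function $F(x,y,x,y)$ is maximized at $x=r/(1+r)$ and $y=1/(1+r)$, which gives $U=2r/(1+r)$. So $U/W=\gamma(\alpha)$, and Lemma~\ref{lem:hide} applies.
\end{proof}

For $\alpha<1$ this instance has $F(1,0,1,0)=1-1/r<0$. Its negative value lies at $(V,\emptyset)$, the very point whose value Theorem~\ref{thm:alg} uses.

\subsection{Nonnegative functions}

Define
\[
\phi(x,y)=y-x\psi(y),\qquad c(x)=\phi(x,1-x)=1-x-x\psi(1-x).
\]
By~\eqref{eq:psi}, the function $\phi$ is nonnegative on $\triangle$, and it extends continuously to $(0,1)$ with value $1$. For $y<1$ its second derivatives are nonpositive, and
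\[
\alpha\phi_x+\phi_y=(1-y)^{\alpha-1}(1-x-y)\geq0.
\]
It satisfies the inequality of Lemma~\ref{lem:key} with equality. Differentiating $c$ and using~\eqref{eq:psi}, we find
\begin{equation}\label{eq:c}
c'(x)=-\beta\psi(1-x),\qquad\text{and hence}\qquad xc'(x)=-\beta(1-x-c(x)).
\end{equation}
Equation~\eqref{eq:p} says exactly that $c(p)=p(1-p)$.

\begin{lemma}\label{lem:p}
Equation~\eqref{eq:p} has a unique root $p=p_\alpha$ in $(0,1)$, and $c(x)\leq x(1-x)$ for $p\leq x\leq1$. Moreover,
\[
\frac{\sqrt\alpha}{1+\sqrt\alpha}\leq p\leq\frac12-\frac{1-\alpha}{50}.
\]
\end{lemma}
\begin{proof}
Let $D(x)=x(1-x)-c(x)=x\psi(1-x)-(1-x)^2$. Its derivative $1-2x+\beta\psi(1-x)$ is strictly decreasing, so $D$ is strictly concave. We have $D(1)=0$ and $D(1/3)\leq\frac13\ln3-\frac49<0$. Also
\[
D(1/2)=\frac12\int_{1/2}^1(t^{\alpha-1}-1)\,dt\geq\frac{1-\alpha}2\int_{1/2}^1\ln\frac1t\,dt\geq0.07(1-\alpha).
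\]
Hence $D$ has a unique root $p$ in $(0,1)$, this root lies in $(1/3,1/2]$, and $D\geq0$ exactly on $[p,1]$. On $[1/3,1]$ we have $D'\leq\frac13+2\ln3<3$, which gives the upper bound on $p$.

For the lower bound, assume $r=\sqrt\alpha>0$ and put $x_0=r/(1+r)$. Since $\alpha(1-x_0)^2=x_0^2$, we have $\alpha D(x_0)=x_0(1-x_0-x_0^\alpha)$. Bernoulli's inequality gives $x_0^{-\alpha}=(1+1/r)^\alpha\leq1+r=1/(1-x_0)$. Thus $D(x_0)\leq0$, and so $x_0\leq p$.
\end{proof}

We say that $f$ has \emph{complementary maximizers} if, for some partition $(S,T)$ of $V$, both $(S,T)$ and $(T,S)$ maximize $f$.

\begin{theorem}\label{thm:hard}
For every $\alpha\in[0,1]$ and $\varepsilon>0$, a $(\sigma(\alpha)+\varepsilon)$-approximation for nonnegative $\alpha$-bisubmodular functions needs exponentially many queries. This holds even for functions with complementary maximizers.
\end{theorem}
\begin{proof}
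Put $p=p_\alpha$ and $q=1-p$. Let
\[
B=\frac{q-p}{q-p+\beta q^2/p}\in[0,1),
\]
and define
\[
F=\frac{1-B}{\beta}\Bigl(x_1+x_2-2x_1x_2+\alpha(y_1+y_2-2y_1y_2)\Bigr)+B\bigl(\phi(x_1,y_1)+\phi(x_2,y_2)\bigr).
\]
Applying $\alpha\partial_{x_1}+\partial_{y_1}$ to the first bracket gives $2\alpha(1-x_2-y_2)\geq0$. Thus $F$ is continuous, nonnegative, and symmetric, and it satisfies the conditions for admissibility wherever $y_1,y_2<1$. Also $F(1,0,0,1)=1$.

\begin{claim}\label{claim:max}
$\max_uF(u,u)=2pq$.
\end{claim}
\begin{proof}
The function $u\mapsto F(u,u)$ is nondecreasing in the direction $(\alpha,1)$, so it attains its maximum at a point $u=(x,1-x)$. Its value there is $2\Gamma(x)$, where
\[
\Gamma(x)=(1-B)x(1-x)+Bc(x).
\]
We have $\Gamma(p)=pq$. By~\eqref{eq:c}, the derivative $\Gamma'(x)=(1-B)(1-2x)-B\beta\psi(1-x)$ is concave on $(0,1]$. Since $\psi(q)=q^2/p$, our choice of $B$ gives $\Gamma'(p)=0$. Next,
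\[
(q-p)(1-pq)=(q-p)(q^2+pq+p^2)=q^3-p^3<\beta q^3,
\]
which rearranges to $B<pq$, that is, $\Gamma(0)<\Gamma(p)$.

Hence $\Gamma'$ is positive somewhere in $(0,p)$, and concavity of $\Gamma'$ shows that $\Gamma'\leq0$ on $[p,1]$. Concavity also shows that the part of $(0,p]$ where $\Gamma'\geq0$ is an interval ending at $p$. So the maximum of $\Gamma$ is $\max\{\Gamma(0),\Gamma(p)\}=pq$.
\end{proof}

To remove the singularities at $y_j=1$, replace $F$ by $F^\zeta(u,v)=F((1-\zeta)u,(1-\zeta)v)$ for a small $\zeta>0$. This function is nonnegative, symmetric, and admissible. It has $U\leq2pq=\sigma(\alpha)$ by Claim~\ref{claim:max}, and $W\to1$ as $\zeta\to0$. Lemma~\ref{lem:hide}, applied with $\varepsilon/2$, proves the first statement.

It remains to check that $(S,T)$ and $(T,S)$ maximize $f_{S,T}$ when $\zeta$ and then $\eta$ are chosen small. It suffices to compare them with other partitions, which correspond to points $(x_1,1-x_1,x_2,1-x_2)$. For $y<1$,
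\[
\phi_{xx}-2\phi_{xy}+\phi_{yy}=2\psi'(y)-x\psi''(y)\geq0,
\]
because $x\psi''(y)\leq(1-y)\psi''(y)\leq\psi'(y)$. So on these points $F^\zeta$ is convex in $x_1$ and in $x_2$ separately. Since $U\leq1/2<W$, its maximum over them is $W$, attained at $(1,0,0,1)$ and $(0,1,1,0)$.

By Lemma~\ref{lem:smooth}(c), smoothing adds the same nonnegative constant to all partitions with $\|u-v\|\geq\eta$. By (a), the remaining partitions have value at most $U+O(\eta)<W$. Thus $(S,T)$ and $(T,S)$ are maximizers.
\end{proof}

We have $\sigma(\alpha)=\frac12-2(\frac12-p_\alpha)^2$ and $\gamma(\alpha)\geq\frac12-\frac12(1-\alpha)^2$. By Lemma~\ref{lem:p}, the best ratio achievable with polynomially many queries is therefore $\frac12-\Theta((1-\alpha)^2)$. Numerically, $p_0=0.3942\ldots$ and $\sigma(0)=0.4776\ldots$.

\section{Biased random partitions}\label{sec:random}

In this section we show that Theorem~\ref{thm:hard} is tight for functions with complementary maximizers. The algorithm makes no queries. For $\alpha=1$ it is the uniformly random partition, which Ward and \Zivny~\cite{wz} showed to be a $1/4$-approximation for nonnegative bisubmodular functions.

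\begin{theorem}\label{thm:random}
Let $f:3^V\to\bbR$ be $\alpha$-bisubmodular, and put $p=p_\alpha$ and $q=1-p$. Let $\bz$ give each element label $1$ with probability $p$ and label $2$ with probability $q$, independently. For every partition $(S,T)$ of $V$,
\[
\bbE[f(\bz)]\geq pq\bigl(f(S,T)+f(T,S)\bigr)+(p^2-\alpha q^2)f(V,\emptyset)+\beta q^2f({\bf 0}).
\]
In particular, $\bz$ is a $\sigma(\alpha)$-approximation if $f$ is nonnegative and has complementary maximizers.
\end{theorem}
\begin{proof}
Let $F$ be the average of the extensions of $f$ along $(S,T)$ and along $(T,S)$. Then $F$ is symmetric and admissible. For $0\leq s\leq q$, put $t=1-s$ and consider the points
\[
P_1=(t,s,t,s),\qquad P_2=(t,s,0,s),\qquad P_3=(0,s,0,s),\qquad P_4=(t,s,0,1).
\]
Let $u_i(s)=F(P_i)$. We will show that a weighted average of $u_1,\dots,u_4$ is nondecreasing in $s$.

Concavity in $x_2$, $x_1$, and $y_2$ gives, respectively,
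\begin{equation}\label{eq:chords}
-tF_{x_2}(P_1)\geq u_2-u_1,\qquad-tF_{x_1}(P_2)\geq u_3-u_2,\qquad tF_{y_2}(P_2)\geq u_4-u_2.
\end{equation}
We have $P_3\leq P_2\leq P_1$ and $P_2\leq P_4$. By symmetry, $F_{x_1}=F_{x_2}$ and $F_{y_1}=F_{y_2}$ at $P_1$ and at $P_3$. In particular $F_{y_1}(P_2)\geq F_{y_2}(P_1)\geq-\alpha F_{x_2}(P_1)$. Therefore
\begin{align*}
u_1'&=2(F_{y_2}-F_{x_2})(P_1)\geq-2\beta F_{x_2}(P_1),\\
u_2'&=(F_{y_1}+F_{y_2}-F_{x_1})(P_2)\geq-\alpha F_{x_2}(P_1)+F_{y_2}(P_2)-F_{x_1}(P_2),\\
u_3'&=2F_{y_2}(P_3)\geq2F_{y_2}(P_2),\\
u_4'&=(F_{y_1}-F_{x_1})(P_4)\geq-\beta F_{x_1}(P_4)\geq-\beta F_{x_1}(P_2).
\end{align*}
Combining these with~\eqref{eq:chords}, we obtain
\begin{equation}\label{eq:system}
\begin{aligned}
tu_1'&\geq2\beta(u_2-u_1), &\qquad tu_2'&\geq\alpha(u_2-u_1)+u_3+u_4-2u_2,\\
tu_3'&\geq2(u_4-u_2), &\qquad tu_4'&\geq\beta(u_3-u_2).
\end{aligned}
\end{equation}

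For $p\leq x\leq1$, define the weights
\[
\omega_1=\beta x^2-\alpha+2\alpha c(x),\qquad\omega_2=2\beta\bigl(x(1-x)-c(x)\bigr),\qquad\omega_3=\beta(1-x)^2,\qquad\omega_4=2c(x).
\]
They sum to $1$, and~\eqref{eq:c} gives
\begin{equation}\label{eq:adjoint}
x\omega_1'=2\beta\omega_1+\alpha\omega_2,\qquad x\omega_3'=-\omega_2-\beta\omega_4,\qquad x\omega_4'=-\omega_2-2\omega_3.
\end{equation}
All four weights are nonnegative. This is clear for $\omega_3$ and $\omega_4$, and it follows from Lemma~\ref{lem:p} for $\omega_2$. The same lemma gives $\omega_1(p)=p^2-\alpha q^2\geq0$, and $x^{-2\beta}\omega_1(x)$ is nondecreasing by~\eqref{eq:adjoint}.

Now put $x=p/t$, so that $t\,dx/ds=x$, and let $\Psi(s)=\sum_i\omega_i(x)u_i(s)$. By~\eqref{eq:system},
\begin{align*}
t\Psi'(s)\geq{}&(x\omega_1'-2\beta\omega_1-\alpha\omega_2)u_1+\bigl(x\omega_2'+2\beta\omega_1+(\alpha-2)\omega_2-2\omega_3-\beta\omega_4\bigr)u_2\\
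&+(x\omega_3'+\omega_2+\beta\omega_4)u_3+(x\omega_4'+\omega_2+2\omega_3)u_4.
\end{align*}
The coefficients of $u_1$, $u_3$, and $u_4$ vanish by~\eqref{eq:adjoint}. The four coefficients add up to $x\sum_i\omega_i'=0$, so that of $u_2$ vanishes as well. Hence $\Psi(q)\geq\Psi(0)$.

At $s=q$ we have $x=1$ and the weights are $(1,0,0,0)$, so $\Psi(q)=\bbE[f(\bz)]$. At $s=0$ we have $x=p$ and the weights are $(p^2-\alpha q^2,\,0,\,\beta q^2,\,2pq)$. Since
\[
u_1(0)=f(V,\emptyset),\qquad u_3(0)=f({\bf 0}),\qquad u_4(0)=\frac{f(S,T)+f(T,S)}2,
\]
the inequality follows. The last statement holds because $p^2-\alpha q^2\geq0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aggarwal}
V.~Aggarwal.
Geometry-dependent approximation for non-monotone $k$-submodular maximization.
arXiv:2610.04049, 2026.

\bibitem{bfns}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
A tight linear time $(1/2)$-approximation for unconstrained submodular maximization.
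\emph{SIAM J. Comput.}, 44:1384--1402, 2015.

\bibitem{chen}
S.~Chen.
A tight oracle threshold for $k$-submodular maximization.
arXiv:2610.26677, 2026.

\bibitem{fmv}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
Maximizing non-monotone submodular functions.
\emph{SIAM J. Comput.}, 40:1133--1153, 2011.

\bibitem{ft}
S.~Fujishige and S.~Tanigawa.
Polynomial combinatorial algorithms for skew-bisubmodular function minimization.
\emph{Math. Program.}, 171:87--114, 2018.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{hwz}
L.~Huang, B.~Wang, and H.~Zhou.
On optimal approximations for $k$-submodular maximization via multilinear extension.
arXiv:2107.07103.

\bibitem{hk}
A.~Huber and A.~Krokhin.
Oracle tractability of skew bisubmodular functions.
\emph{SIAM J. Discrete Math.}, 28:1828--1837, 2014.

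\bibitem{hkp}
A.~Huber, A.~Krokhin, and R.~Powell.
Skew bisubmodularity and valued CSPs.
\emph{SIAM J. Comput.}, 43:1064--1084, 2014.

\bibitem{ity}
S.~Iwata, S.~Tanigawa, and Y.~Yoshida.
Improved approximation algorithms for $k$-submodular function maximization.
In \emph{Proc. SODA}, pages 404--413, 2016. arXiv:1502.07406.

\bibitem{nrw}
R.~Niazadeh, T.~Roughgarden, and J.~R. Wang.
Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization.
arXiv:1805.09480, 2018.

\bibitem{ov}
S.~Oveis Gharan and J.~Vondr\'ak.
Submodular maximization by simulated annealing.
In \emph{Proc. SODA}, 2011.

\bibitem{vondrak}
J.~Vondr\'ak.
Symmetry and approximability of submodular maximization problems.
\emph{SIAM J. Comput.}, 42:265--304, 2013.

\bibitem{wz}
J.~Ward and S.~\Zivny.
Maximizing $k$-submodular functions and beyond.
\emph{ACM Trans. Algorithms}, 12, 2016. arXiv:1409.1399.

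\end{thebibliography}
\end{document}
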